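# Adaptive Control of Heterogeneous Platoons with Collision Avoidance at Any Standstill Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work considers a platoon of third-order vehicles whose engine time constants and efficiencies are heterogeneous and unknown, with no bounds available to the designer. Pandey, Basu Roy and Baldi obtained collision avoidance with a cooperative adaptive controller, provided that the standstill distances exceed a threshold that grows with the platoon length. We remove the threshold by means of a new controller, which uses only on-board sensing and is tuned from the vehicle's own initial state. As in their work, measurements are exact, and inputs are neither delayed nor saturated. Suppose that the leader does not reverse, and that each follower starts with a positive velocity and a gap above its standstill distance. Then, for any platoon length, all gaps stay above the standstill distances and no follower reverses. In addition, velocity deviations propagate with gain at most one in every $\mathcal L_p$ norm, up to initial-condition terms, and the spacing errors tend to zero whenever the leader's velocity converges. These results allow time-varying parameters and bounded engine disturbances. Without disturbances, the adaptive gain has a bound independent of the platoon length. The analysis rests on a velocity envelope that satisfies a dissipation inequality for every convex function.

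**Index Terms:** velocity envelope, collision avoidance, external positivity, adaptive control, heterogeneous vehicular platoon, string stability.

## I. Introduction

Adaptive cruise control (ACC) regulates the gap to the preceding vehicle from on-board measurements. Cooperative adaptive cruise control (CACC) also uses data received by radio. In both cases a basic requirement is string stability: perturbations should not grow as they travel along the platoon [1].

String stability alone does not rule out collisions. A property that addresses them is external positivity, under which a vehicle starting from rest responds to a nonnegative predecessor velocity with a nonnegative velocity and gap. It was used for ACC in [2] and for CACC in [3]. When the engines are unknown, model reference adaptive control (MRAC) steers the vehicles towards a reference model with the desired properties [3], [4], and concurrent learning can also recover the engine time constant [5]. The actual platoon then inherits those properties as time tends to infinity, which leaves the transient unprotected.

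Pandey, Basu Roy and Baldi [6] addressed the transient by combining set-theoretic MRAC [7] with a homogeneous virtual platoon. Their main result [6, Theorem 6] gives positive gaps at all times if the standstill distances satisfy

$$r_j>(1+h)\big(1+\Omega\sqrt N\big)\bar{\mathcal Z}. \tag{1}$$

Here $N$ is the number of followers, $h$ is the time gap, $\bar{\mathcal Z}$ is proportional to the permitted tracking error, and $\Omega$ is a gain of the whole virtual platoon. The right-hand side is positive for every tuning and, for a fixed tuning, unbounded in $N$. External positivity and string stability of the actual platoon remain asymptotic statements in [6].

Other recent works give transient guarantees under different models:

- For uncertain second-order vehicles, funnel control gives safety and practical string stability [8].
- Trakas, Bechlioulis and Berger [9] add input limits, using known parameter bounds. Each velocity stays within the predecessor's range up to a positive offset per link, and a brake-hold mechanism prevents reversing.
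- Theodosis, Samii and Bekiaris-Liberis [10] obtain safety and $\mathcal L_p$ string stability for all $p$, for known second-order dynamics. Their third-order extension uses the exact engine time constant and the predecessor's acceleration.

To our knowledge, no earlier design gives positivity and gain-one string stability at all times for engines with no known parameter bounds.

The first contribution of this work is a *velocity envelope*. It consists of two velocities computed on board. Together with the actual velocity, they have a weighted sum equal to the gap in excess of the standstill distance. While a look-ahead velocity stays inside the envelope, the actual vehicle satisfies a dissipation inequality for every convex function, with a storage function free of unknown parameters. Positivity, a maximum principle with no offset per link, $\mathcal L_p$ string stability and convergence all follow from this dissipativity.

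The second contribution is an adaptive law that enforces the envelope without communication. If the leader does not reverse and the followers start with positive velocities and gaps above $r_j$, the gaps remain above $r_j$. Thus (1) is replaced by $r_j\ge0$. Under the non-strict initial inequalities used in [6], any $r_j>0$ suffices. Although the envelope shrinks to a point in steady state, the gain remains bounded in the disturbance-free model of [6].

Some ingredients are borrowed. A gain that is reciprocal to the distance from a boundary comes from funnel control [11], and dynamically generated boundaries appear in [9], [12]. Testing a system against all convex functions is modeled on the entropy inequalities for monotone difference schemes [13]. The new elements are the envelope dynamics, their dissipation inequality, and a normalization of the barrier that keeps the gain bounded.

Sections II and III fix the definitions and the model. Section IV studies the envelope. Section V gives the adaptive law and proves string stability and convergence. Section VI contains the main theorem and discusses its sharpness.

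**Notation.** We write $x_+=\max\{x,0\}$ and $\mathcal N=\{1,\dots,N\}$. The $\mathcal L_p$ norm on $[0,T]$ is $\|\cdot\|_{p,T}$, and $\|\cdot\|_\infty$ is the supremum norm on $[0,\infty)$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

## II. Preliminaries

The closed loop will be nonlinear, so we state the two main notions in the time domain.

**Definition 1 (External positivity [2], [3]).** A system is externally positive if, from the zero initial state, nonnegative inputs produce nonnegative outputs.

**Definition 2 (String stability, cf. [1]).** Consider a cascade whose $j$th subsystem has input $y_{j-1}$ and output $y_j$. It is $\mathcal L_p$ string stable with gain one if, starting from an equilibrium at which all outputs equal $c$,

$$\|y_j-c\|_{p,T}\le\|y_{j-1}-c\|_{p,T}\qquad\text{for all } j \text{ and all } T>0. \tag{2}$$

For a stable linear cascade and $p=2$, this is the transfer-function condition used in [6]. We will also prove versions of (2) for arbitrary initial states.

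**Lemma 1.** Let $f$ be locally absolutely continuous, with $\dot f\le0$ almost everywhere on $\{t:f(t)>K\}$. Then $f(t)\le\max\{f(0),K\}$.

*Proof.* If $f(t)$ exceeded this level, integrating $\dot f$ from the last earlier time at which $f$ equals the level would give a contradiction. ∎

## III. Platoon Model

The leader has index $0$. Follower $j\in\mathcal N$ has bumper-to-bumper gap $s_j$, velocity $v_j$, acceleration $a_j$ and input $u_j$, with

$$\dot s_j=v_{j-1}-v_j,\qquad \dot v_j=a_j,\qquad \dot a_j=-\frac{a_j}{\tau_j}+\frac{\Lambda_j}{\tau_j}u_j+d_j. \tag{3}$$

Here $\tau_j$ is the engine time constant, $\Lambda_j$ is the engine efficiency, and $d_j$ is a disturbance. Given a time gap $h>0$ and standstill distances $r_j\ge0$, define the excess gap and the spacing error

$$\bar s_j=s_j-r_j,\qquad e_j=\bar s_j-hv_j. \tag{4}$$

**Assumption 1.** The velocity $v_0$ is continuous on $[0,\infty)$. The functions $\tau_j,\Lambda_j$ are measurable, with values in compact subsets of $(0,\infty)$. The functions $d_j$ are measurable and bounded. Neither $\tau_j,\Lambda_j,d_j$ nor any bounds on them are known.

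The model of [6] is the case of constant $\tau_j,\Lambda_j$ and $d_j\equiv0$. Vehicle $j$ measures $s_j$, $v_j$, $a_j$ and the relative velocity $v_{j-1}-v_j$. The objectives are those of [6]:

- $s_j(t)>0$ for all $t\ge0$ and all $j$;
- $e_j(t)\to0$ for all $j$ when $v_0(t)$ converges.

**Remark 1.** In [6] the leader also has an unknown engine and tracks a commanded motion. To cover this case, let the physical leader be vehicle $1$, following a simulated vehicle $0$ that moves at the commanded velocity.

## IV. Velocity Envelope Dynamics and Their Properties

Fix one follower, omit its index, and write $w=v_{j-1}$, a continuous function. Choose $h_1,h_2,h_3>0$ and $\nu\ge1$ such that

$$h_1+h_2+h_3=h,\qquad 2\lambda h_3\le1,\qquad\text{where }\ \lambda=\nu\Big(\frac1{h_1}+\frac1{h_2}\Big). \tag{5}$$

Put $H=h_1+h_2$. These constants may differ between vehicles. One choice, valid for every $\nu\ge1$, is the symmetric tuning

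$$h_1=h_2=\frac{4\nu h}{8\nu+1},\qquad h_3=\frac{h}{8\nu+1}. \tag{6}$$

Define a look-ahead velocity $z$, a velocity $g$ inferred from the gap, and their difference:

$$z=v+h_3a,\qquad g=\frac{\bar s-h_3v}{H}=v+\frac eH,\qquad \sigma=g-z=\frac eH-h_3a. \tag{7}$$

The envelope width $D$ is a controller state, governed by

$$\dot D=\frac{(w-z)_+}{h_1}+\frac{(z-w)_+}{h_2}-\lambda D. \tag{8}$$

The upper and lower envelope velocities are

$$U=g+\frac{h_2}{H}D,\qquad L=g-\frac{h_1}{H}D. \tag{9}$$

Thus $U-L=D$ and

$$\bar s=h_1U+h_2L+h_3v. \tag{10}$$

From (3) and (7), $H\dot g=w-z$. Using $h_1h_2\lambda/H=\nu$, we obtain

$$h_1\dot U=(w-z)_+-\nu D,\qquad h_2\dot L=-(z-w)_++\nu D,\qquad h_3\dot v=z-v. \tag{11}$$

The engine enters (11) only through $z$. All results of this section hold for any input $u$ under which

$$L(t)\le z(t)\le U(t),\qquad 0\le t\le T. \tag{12}$$

### A. Dissipativity of the Envelope

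**Lemma 2.** Suppose that (12) holds. For a convex function $\Phi:\mathbb R\to\mathbb R$, let

$$S_\Phi=h_1\Phi(U)+h_2\Phi(L)+h_3\Phi(v).$$

Then, for $t\in[0,T]$,

$$S_\Phi(t)+\int_0^t\Phi(v)\,dt'\le S_\Phi(0)+\int_0^t\Phi(w)\,dt'. \tag{13}$$

For $\Phi(x)=(x-c)^2$ with $c\in\mathbb R$, the function $Q=S_\Phi$ satisfies the stronger estimate

$$\dot Q\le(w-c)^2-(v-c)^2-D^2-h_3^2a^2. \tag{14}$$

*Proof.* First let $\Phi$ be continuously differentiable, and put $\Delta=\Phi'(U)-\Phi'(L)\ge0$. At a given time, let $E=U$ if $w\ge z$, and $E=L$ otherwise. By (11),

$$\frac{d}{dt}\big[h_1\Phi(U)+h_2\Phi(L)\big]=\Phi'(E)(w-z)-\nu D\Delta.$$

The tangent inequalities at $E$ and at $z$ give

$$
\begin{aligned}
\Phi(w)-\Phi(z)&\ge\Phi'(E)(w-E)+\Phi'(z)(E-z)\\
&=\Phi'(E)(w-z)-\big(\Phi'(E)-\Phi'(z)\big)(E-z)\\
&\ge\Phi'(E)(w-z)-D\Delta,
\end{aligned}
$$

where the last step uses $E,z\in[L,U]$. Since $\nu\ge1$, the derivative above is at most $\Phi(w)-\Phi(z)$. Moreover,

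$$h_3\frac d{dt}\Phi(v)=\Phi'(v)(z-v)\le\Phi(z)-\Phi(v).$$

Adding and integrating gives (13). A general convex function is a locally uniform limit of its mollifications, which are smooth and convex, so (13) extends to it.

For $\Phi(x)=(x-c)^2$ we have $\Delta=2D$, together with the identities

$$
\begin{aligned}
2(E-c)(w-z)&=(w-c)^2-(z-c)^2-(w-E)^2+(E-z)^2,\\
2(v-c)(z-v)&=(z-c)^2-(v-c)^2-(z-v)^2.
\end{aligned}
$$

The derivative $\dot Q$ is the sum of their left-hand sides minus $2\nu D^2$. Since $(E-z)^2\le D^2$ and $z-v=h_3a$, (14) follows. ∎

### B. Velocity Range and Spacing Error

**Lemma 3 (Maximum principle).** Suppose that (12) holds. Let $J$ be a closed interval, possibly unbounded, that contains $L(0)$, $U(0)$, $v(0)$ and $w([0,T])$. Then $L$, $U$, $z$, $v$ and $\bar s/h$ remain in $J$ on $[0,T]$.

*Proof.* Apply (13) with $\Phi(x)=\operatorname{dist}(x,J)$. The right-hand side vanishes and all terms on the left are nonnegative. Hence $L,U,v\in J$. The remaining claims follow from (12) and (10). ∎

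**Lemma 4.** Suppose that (12) holds and $D(0)>0$. Let $C=\max\{2,\,|e(0)|/(HD(0))\}$. Then, on $[0,T]$,

$$|e|\le CHD,\qquad h_3|a|\le(C+1)D. \tag{15}$$

*Proof.* Put $b=e/H=g-v$. By (7), $h_3a=b-\sigma$, so

$$\dot b=\frac{w-z}{H}-\frac{b-\sigma}{h_3}.$$

Both $g$ and $z$ lie in $[L,U]$, so $|\sigma|\le D$. Also, (8) gives $\dot D\ge|w-z|/H-\lambda D$. For either sign, $f=\pm b-CD$ therefore satisfies

$$\dot f\le(1-C)\frac{|w-z|}{H}-\frac f{h_3}+\frac{1-C+C\lambda h_3}{h_3}D\le-\frac f{h_3},$$

because $\lambda h_3\le1/2$ and $C\ge2$. As $f(0)\le0$, we get $|b|\le CD$. The second bound follows from $h_3a=b-\sigma$. ∎

**Remark 2.** The virtual platoon of [6] is related to the actual one by an error estimate, and (1) pays for that error. In contrast, (10) is an identity for the actual gap, and (13) involves the actual velocities of both vehicles. No tracking error is left to propagate along the platoon.

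## V. Barrier-Based Adaptive Platooning

It remains to enforce (12) without knowledge of the engine.

### A. Adaptive Design

Let $m=\min\{U-z,\ z-L\}$ and choose any $\gamma>0$. The controller consists of (8) and

$$u=k\sigma,\qquad k=\gamma\frac{\hat D}{m},\qquad \dot{\hat D}=2\lambda(D-\hat D). \tag{16}$$

We call a tuning *admissible* if it satisfies (5) and

$$\hat D(0)=D(0)>0,\qquad L(0)<z(0)<U(0). \tag{17}$$

For every initial state of the vehicle, (17) holds once $D(0)=\hat D(0)$ is large enough.

**Remark 3.** A sudden change of $w$ can widen the envelope much faster than $m$ increases. A gain proportional to $D/m$ would then become large although $z$ has not moved towards a boundary. This is why the numerator in (16) is the filtered width $\hat D$.

The following constants are used only in the analysis, with $C$ as in Lemma 4:

$$
\begin{gathered}
\omega=\frac{\min\{h_1,h_2\}}{H}\le\frac12,\qquad k_*=\max\Big\{k(0),\frac{4\gamma}{\omega}\Big\},\\
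\beta=\frac{\omega h_3}{2}\inf_t\frac{\Lambda(t)}{\tau(t)},\qquad M=2\lambda+(C+1)\sup_t\Big|\frac1{h_3}-\frac1{\tau(t)}\Big|.
\end{gathered}\tag{18}
$$

**Theorem 1.** Let Assumption 1 hold, let the tuning be admissible, and let $w$ be continuous on $[0,\infty)$. The closed loop (3), (8), (16) of the follower has a unique solution on $[0,\infty)$, and $L<z<U$ at all times. Furthermore:

1. If $d\equiv0$, then for all $t\ge0$,
$$k(t)\le\bar k:=\max\{k_*,\,M/\beta\}. \tag{19}$$
2. If an interval of finite length $V$ contains $L(0)$, $U(0)$, $v(0)$ and all values of $w$, then for all $t\ge0$,
$$|u(t)|\le\max\Big\{k_*V,\ \frac{(M+\lambda)V+h_3\|d\|_\infty}{\beta}\Big\}. \tag{20}$$

*Proof.* Consider the state $(s,v,a,D,\hat D)$ in the open set $\mathcal O=\{m>0,\ \hat D>0\}$. The vector field is measurable in time. It is locally bounded and locally Lipschitz in the state, uniformly on bounded time intervals. Hence there is a unique maximal solution in $\mathcal O$, defined on some $[0,T^*)$. Lemmas 2–4 apply on every $[0,T]$ with $T<T^*$.

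*Step 1: bounds on the widths.* Since $\dot D\ge-\lambda D$ and $\dot{\hat D}\ge-2\lambda\hat D$,

$$D(t)\ge D(0)e^{-\lambda t},\qquad \hat D(t)\ge D(0)e^{-2\lambda t}.$$

Also $\frac d{dt}(2D-\hat D)\ge-2\lambda(2D-\hat D)$, so $\hat D\le2D$.

*Step 2: a differential inequality for the gain.* From (3) and (16),

$$\dot z=\Big(\frac1{h_3}-\frac1\tau\Big)h_3a+h_3\frac\Lambda\tau k\sigma+h_3d.$$

By (15), the first term has absolute value at most $(M-2\lambda)D$.

Consider a time at which $k>4\gamma/\omega$. Then $m=\gamma\hat D/k<\omega D/2\le D/4$. The numbers $U-z$ and $z-L$ sum to $D$, so exactly one of them equals $m$, and the same one does so at nearby times. By (9) and (11):

- if $m=z-L$, then $\sigma=h_1D/H-m\ge\omega D/2$ and $\dot L\le\lambda D$;
- if $m=U-z$, then $-\sigma=h_2D/H-m\ge\omega D/2$ and $\dot U\ge-\lambda D$.

In both cases,

$$\dot m\ge(\beta k-M+\lambda)D-h_3|d|.$$

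Now $m\dot k=\gamma\dot{\hat D}-k\dot m$, and $\gamma\dot{\hat D}\le2\gamma\lambda D\le k\lambda D$. Therefore

$$m\dot k\le-k\big[(\beta k-M)D-h_3|d|\big]\qquad\text{a.e. on }\{k>4\gamma/\omega\}. \tag{21}$$

*Step 3: global existence.* Suppose that $T^*<\infty$. Lemma 1, Step 1 and (21) give

$$k\le\max\Big\{k_*,\ \frac1\beta\Big(M+\frac{h_3\|d\|_\infty e^{\lambda T^*}}{D(0)}\Big)\Big\}\qquad\text{on }[0,T^*).$$

Thus $\hat D$ and $m=\gamma\hat D/k$ are bounded away from zero. Since $w$ is bounded on $[0,T^*]$, Lemma 3 bounds $L,U,z,v$, and hence $s,a,D,\hat D$. The solution stays in a compact subset of $\mathcal O$, which contradicts maximality. So $T^*=\infty$.

*Step 4: the uniform bounds.* If $d\equiv0$, then (19) follows from (21) and Lemma 1.

For (20), put $Y=kD$, so that $|u|\le Y$. Lemma 3 gives $D\le V$ and $|w-z|\le V$. Hence $Y(0)\le k_*V$ and, by (8), $\dot D\le\lambda V$. When $Y$ exceeds the right-hand side of (20), we have $k\ge Y/V>4\gamma/\omega$ and

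$$B:=\beta Y-MD-h_3|d|>\lambda V.$$

Then (21) and $D/m\ge1$ yield

$$\dot Y=D\dot k+k\dot D\le-k\frac DmB+k\lambda V<0.$$

Lemma 1 gives (20). ∎

The constant $\bar k$ depends only on the vehicle's own parameters, tuning and initial state. In particular, it does not depend on $N$ or on how the other vehicles move.

### B. String Stability and Platoon Convergence

We restore the vehicle index. Applying Theorem 1 successively to $j=1,\dots,N$ gives a unique global solution for the platoon. For $c\in\mathbb R$, measure the initial deviation of vehicle $j$ by

$$\delta_j=\max\{|L_j(0)-c|,\ |U_j(0)-c|,\ |v_j(0)-c|\}.$$

**Theorem 2.** Let Assumption 1 hold, and let every follower use (8), (16) with an admissible tuning. For all $c\in\mathbb R$, $T>0$, $j\in\mathcal N$ and $1\le p<\infty$,

$$\|v_j-c\|_{p,T}^p\le\|v_{j-1}-c\|_{p,T}^p+h\delta_j^p, \tag{22}$$

$$\|v_j-c\|_{\infty,T}\le\max\{\|v_{j-1}-c\|_{\infty,T},\ \delta_j\}. \tag{23}$$

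The spacing errors of the whole platoon satisfy

$$\sum_{j=1}^N\|e_j\|_{2,T}^2\le2h^2\Big(\|v_0-c\|_{2,T}^2+h\sum_{j=1}^N\delta_j^2\Big). \tag{24}$$

If $v_0(t)\to c$, then $v_j(t)\to c$, $a_j(t)\to0$ and $e_j(t)\to0$ for every $j$.

*Proof.* Inequality (22) follows from (13) with $\Phi(x)=|x-c|^p$, since $S_\Phi\ge0$ and $S_\Phi(0)\le h\delta_j^p$. Inequality (23) is Lemma 3 for an interval centered at $c$.

For each vehicle, $e=H(\sigma+h_3a)$ and $|\sigma|\le D$, so $e^2\le2h^2(D^2+h_3^2a^2)$. Integrate (14) and sum over $j$. The velocity terms telescope, and (24) follows.

Finally, $|U-c|$ and $|L-c|$ are at most $|v-c|+h_3|a|+D$. Hence

$$Q\le3h\big[(v-c)^2+h_3^2a^2+D^2\big],$$

and (14) implies

$$\dot Q_j\le-\frac{Q_j}{3h}+(v_{j-1}-c)^2.$$

If $v_{j-1}\to c$, then $Q_j\to0$. So $L_j,U_j,v_j\to c$, and also $z_j,g_j\to c$. By (7), $a_j\to0$ and $e_j\to0$. Induction on $j$ completes the proof. ∎

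## VI. Collision Avoidance at Any Standstill Distance

To use Lemma 3 for safety, the envelope must start among the nonnegative velocities. The next lemma shows that each vehicle can arrange this from its own data.

**Lemma 5.** Let $I$ be an open interval containing $v(0)$ and $\bar s(0)/h$. For any $a(0)$, $\nu\ge1$ and $\gamma>0$, there is an admissible tuning with $L(0),U(0)\in I$. It depends only on $I$, $h$, $\nu$ and $(\bar s(0),v(0),a(0))$.

*Proof.* Choose $\ell<\ell'$ in $I$ such that $v(0)$ and $\bar s(0)/h$ lie in $(\ell,\ell')$. Write $\bar s(0)/h=\kappa\ell'+(1-\kappa)\ell$ with $\kappa\in(0,1)$. Set

$$h_1=\kappa(h-h_3),\qquad h_2=(1-\kappa)(h-h_3),\qquad D(0)=\hat D(0)=\ell'-\ell.$$

As $h_3\to0$, we have $\lambda h_3\to0$, $z(0)\to v(0)$ and $g(0)\to\bar s(0)/h$. By (9), $L(0)\to\ell$ and $U(0)\to\ell'$. All requirements therefore hold for small $h_3>0$. ∎

If a vehicle starts with $e(0)=a(0)=0$, the fixed tuning (6) is enough. In that case $g(0)=z(0)=v(0)$, and the initial envelope has endpoints $v(0)\pm D(0)/2$.

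We can now state the main result.

**Theorem 3.** Let Assumption 1 hold. Let $N\ge1$, $h>0$ and $r_j\ge0$ be arbitrary, and let every follower use (8), (16).

1. Suppose that $v_0(t)\ge0$ for all $t$, and that $s_j(0)>r_j$ and $v_j(0)>0$ for all $j$. Tune each follower as in Lemma 5 with $I=(0,\infty)$. Then
$$s_j(t)>r_j,\qquad v_j(t)\ge0,\qquad t\ge0,\ j\in\mathcal N. \tag{25}$$

2. Suppose only that $v_0(t)\ge0$, $s_j(0)\ge r_j$ and $v_j(0)\ge0$. For any $\varepsilon>0$, tuning with $I=(-\varepsilon,\infty)$ gives $s_j(t)>r_j-h\varepsilon$ for all $t$ and $j$. In particular, if all $r_j$ are positive, any $\varepsilon\le\min_j r_j/h$ excludes collisions.

3. Take any admissible tunings. Suppose that $[\underline v,\bar v]$ contains all values of $v_0$ and all $L_j(0),U_j(0),v_j(0)$, and put $V=\bar v-\underline v$. Then, for all $t$ and $j$, the input bound (20) holds, and
$$\underline v\le v_j(t)\le\bar v,\qquad r_j+h\underline v<s_j(t)<r_j+h\bar v, \tag{26}$$
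$$|e_j(t)|\le C_jh\max\{D_j(0),\,V/\nu_j\}. \tag{27}$$

*Proof.* In the three cases let $J$ be $[0,\infty)$, $[-\varepsilon,\infty)$ and $[\underline v,\bar v]$, respectively. Then $J$ contains all values of $v_0$ and all $L_j(0),U_j(0),v_j(0)$. By Theorem 1, (12) holds for every follower at all times. Lemma 3 and induction on $j$ show that $L_j,U_j,z_j,v_j$ remain in $J$.

Let $\ell$ be the lower endpoint of $J$. For each vehicle, (10) and $U=L+D$ give

$$\bar s\ge h\ell+h_1D>h\ell.$$

This proves parts 1 and 2 and the lower bounds in (26). In part 3, likewise, $\bar s\le h\bar v-h_2D<h\bar v$, and the hypothesis of (20) holds for every follower. Since $|w-z|\le V$, (8) gives $\dot D\le\lambda(V/\nu-D)$. Thus $D\le\max\{D(0),V/\nu\}$ by Lemma 1, and (27) follows from (15). ∎

**Remark 4.** These statements are sharp in two respects.

First, suppose that $v_0\to\underline v$, and take any controller that achieves $e_j\to0$. From $\dot{\bar s}_j=v_{j-1}-(\bar s_j-e_j)/h$, induction gives $s_j\to r_j+h\underline v$ and $v_j\to\underline v$. So the lower bound on the gap in (26) cannot be raised.

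Second, (25) cannot hold under the hypotheses of part 2, even with a non-strict inequality. If $s_1(0)=r_1$ and $v_1(0)>v_0(0)$, then $s_1$ immediately falls below $r_1$ under any input.

Definitions 1 and 2 refer to an exact equilibrium, where the envelope has zero width. To include this case, set $u_j=0$ when $D_j=0$, and require a solution to have $m_j>0$ whenever $D_j>0$.

**Corollary 1.** Let Assumption 1 and (5) hold, with $d_j\equiv0$. Suppose that $v_j(0)=c$ and $e_j(0)=a_j(0)=D_j(0)=\hat D_j(0)=0$ for all $j$. A global solution exists, and every solution satisfies (22)–(24) with $\delta_j=0$. If $c=0$ and $v_0\ge0$, every solution has $v_j\ge0$ and $\bar s_j\ge0$. Thus the actual platoon is externally positive from $v_0$ to $(v_j,\bar s_j)$, and its velocities are $\mathcal L_p$ string stable with gain one for all $1\le p\le\infty$.

*Proof.* Start instead from $D_j(0)=\hat D_j(0)=\varepsilon\in(0,1]$. These tunings are admissible, with $C=2$ and $k(0)=\gamma/\omega$ for each vehicle. So $\bar k$ in (19) is independent of $\varepsilon$. By Lemma 3 and $|u|\le\bar kD$, the states and their derivatives are bounded on each finite time interval, uniformly in $\varepsilon$. By the Arzelà–Ascoli theorem, the solutions converge locally uniformly along some sequence $\varepsilon\to0$.

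For each vehicle, the limit satisfies

$$\hat D(t)=\int_0^t2\lambda e^{-2\lambda(t-t')}D(t')\,dt',\qquad \bar k\,m\ge\gamma\hat D.$$

If $D(t)>0$, then $\hat D(t)>0$ and $m(t)>0$, so the inputs converge at time $t$ to the value prescribed by (16). If $D(t)=0$, they converge to zero. By dominated convergence in the integral form of the equations, the limit is a solution.

Now take any solution. Since $\dot D\ge-\lambda D$, we have $D\ge0$, and $D(t)=0$ forces $D\equiv0$ on $[0,t]$. On such an interval $u=0$, and $w=z$ by (8). Hence $a=0$ and $L=z=U=c$ there. Therefore (12) holds at all times. Lemma 3 and the proof of (22)–(24) use only (12), which gives the claims. ∎

Uniqueness at zero initial width is not asserted. Finally, we show that the dependence of the input on the engine parameters is unavoidable.

**Proposition 1.** Let the first follower have constant $\tau,\Lambda$ and $d\equiv0$, and let it start with $v(0)=W>0$ and $e(0)=a(0)=0$. Let $\bar u>0$. Suppose that for every continuous $v_0:[0,\infty)\to[0,W]$ with $v_0(0)=W$, some input with $|u|\le\bar u$ keeps $\bar s\ge0$. Then

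$$\bar u\ge\frac{W(h+\tau)}{4\Lambda h^2}. \tag{28}$$

*Proof.* By (3),

$$a(t)\ge-\Lambda\bar u(1-e^{-t/\tau})\ge-\Lambda\bar u\min\{1,t/\tau\}.$$

So the follower's displacement at time $t$ is at least $Wt-\Lambda\bar ut^2/2$, and also at least $Wt-\Lambda\bar ut^3/(6\tau)$. The leader can stop within an arbitrarily short distance, so neither expression can exceed $\bar s(0)=hW$. Maximizing each over $t$ gives

$$\bar u\ge\frac{W}{2\Lambda h},\qquad \bar u\ge\frac{8\tau W}{9\Lambda h^2}.$$

Averaging these bounds yields (28). ∎

For comparison, use (6) with $\nu=1$ and $0<D(0)\le2W$ in the same situation. Lemma 3 with $J=[0,2W]$ gives $\bar s\ge0$ and $|\sigma|\le D/2\le W$. In (18) we have $k_*=8\gamma$, $\beta=h\Lambda/(36\tau)$ and $M\le36/h+3/\tau$. Hence (19) gives

$$|u|\le W\max\Big\{8\gamma,\ \frac{108(h+12\tau)}{\Lambda h^2}\Big\}.$$

Apart from the design term $8\gamma W$, this matches (28) up to an absolute, though large, constant. The lower bound applies even to controllers that know the engine.

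**Remark 5 (Scope).** Sensor noise, delays and saturation are not treated. With disturbances, (20) still bounds the input, but the gain may grow as the envelope closes. String stability is proved for velocities, and we do not claim it for accelerations. If the leader never settles, we obtain (27) rather than the asymptotic disturbance decoupling available with communication [5]. For a start with $e_j(0)=a_j(0)=0$, the bound (27) can be made arbitrarily small, uniformly in $N$, by taking $D_j(0)$ small and $\nu_j$ large in (6).

## VII. Conclusion

For the heterogeneous platoon model of [6], with exact sensing and unconstrained inputs, the threshold (1) on the standstill distance can be removed, and communication is not needed. Behind a leader that does not reverse, followers that start with positive velocities and gaps above their standstill distances keep those gaps above them, whatever the platoon length and the unknown engines. The same envelope gives velocity string stability with gain one in every $\mathcal L_p$ norm, up to initial-condition terms, throughout the adaptation transient. An open question is the smallest margin that suffices when sensor errors or actuator limits are added to the unknown engine dynamics.
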